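\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1. #2}\ }

\title{\bf Existence of solution and exact relaxation for a boundary control problem for the Ginzburg-Landau system in superconductivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the tracking of a prescribed superconducting density by a Neumann control in the stationary three-dimensional Ginzburg-Landau system. Botelho and Barros obtained an optimal control when the cost penalizes both the control and the gradient of the order parameter, and the magnetic potential is defined on a convex domain. We remove the gradient penalty and the convexity. We then drop the control penalty too, assuming that the Lipschitz sample is simply connected and that the applied field is curl-free in it. Under these assumptions, the $L^2$ closure of the reachable densities is exactly the set of squares of nonnegative $L^4$ subsolutions of the scalar Ginzburg-Landau equation. This set is convex, so the densities of all minimizing sequences converge strongly to one limit, the projection of the target. The infimum need not be attained.
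\end{abstract}

\section{Introduction}

This work concerns the problem of steering the density of a superconductor towards a given profile by acting on its boundary. We begin with the model. In the theory of Ginzburg and Landau, a sample $\Omega\subset\mathbb R^3$ below its critical temperature is described by a complex order parameter $\phi$ on $\Omega$ and a magnetic potential $A$ on a larger region $\Omega_1$. In suitable units, the energy in an applied field $B_0$ is
$$\int_\Omega\Big(|\nabla_A\phi|^2+\frac{\kappa^2}{2}(1-|\phi|^2)^2\Big)dx+\int_{\Omega_1}|\curl A-B_0|^2\,dx,$$
where $\nabla_A=\nabla-iA$ and $\kappa>0$. Its critical points satisfy
\begin{equation}\label{GL}
\left\{\begin{array}{ll}
-\nabla_A\cdot\nabla_A\phi+\kappa^2(|\phi|^2-1)\phi=0,&\text{in }\Omega,\\[1ex]
\curl(\curl A-B_0)=j,&\text{in }\Omega_1,
\end{array}\right.
\end{equation}
where the supercurrent $j=\im(\bar\phi\,\nabla_A\phi)$ is extended by zero outside $\Omega$. The control is the complex function $u=\nabla_A\phi\cdot n$ on $\Gamma=\partial\Omega$. The aim is to bring $|\phi|^2$ close in $L^2(\Omega)$ to a target $|\phi_d|^2$.

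Optimal Neumann controls for scalar and simplified versions of \eqref{GL} were studied in \cite{GHS,GHR}. For the full system, the closest result is that of Botelho and Barros \cite{BB}. They prove existence when $\Omega_1$ is convex and two terms, $\frac\varepsilon2\int_\Omega|\nabla\phi|^2$ and $K_2\int_\Gamma|u|^2$, are added to the cost with $\varepsilon,K_2>0$. Their equations reduce to \eqref{GL} when the variables are multiplied by constants.

We first show, by a short energy argument, that neither $\varepsilon>0$ nor convexity is needed. Our main contribution concerns the problem with no added terms, for a simply connected sample in which $\curl B_0=0$. Kato's inequality \cite{K} makes $|\phi|$ a subsolution of $\Delta f=\kappa^2(f^3-f)$. We prove that, up to an arbitrarily small error in $L^4$, this is the only restriction on $|\phi|$.

The difficulty is that the control does not act on $A$ and cannot inject a current, since the second equation of \eqref{GL} forces $j\cdot n=0$ on $\Gamma$. We use it to create thin closed wires on $\Gamma$ that carry prescribed persistent currents and have small $L^4$ norm. Their field expels superconductivity from many small balls, and homogenization then produces the desired subsolution.

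Several ingredients are classical. Persistent currents were obtained as local minimizers with fixed winding numbers in \cite{JM,RS}, for multiply connected samples. Division by a positive solution comes from Lassoued and Mironescu \cite{LM}. The duality proof of Runge approximation goes back to Lax and Malgrange \cite{L}, and the perforation in Step 11 is that of Cioranescu and Murat \cite{CM}.

\section{Existence and relaxation results for the optimal control problem}

Let $\Omega,\Omega_1\subset\mathbb R^3$ be bounded connected Lipschitz domains with $\overline\Omega\subset\Omega_1$. Fix $\kappa>0$, $B_0\in L^2(\Omega_1;\mathbb R^3)$ and $\phi_d\in L^4(\Omega;\mathbb C)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Potentials belong to
$$\mathcal X=\{A\in H(\curl,\Omega_1):\ \dv A=0\text{ in }\Omega_1,\ A\cdot n=0\text{ on }\partial\Omega_1\}.$$
If $\Omega_1$ is convex, then $\mathcal X\subset H^1(\Omega_1;\mathbb R^3)$ by \cite{ABDG}, so this is the space used in \cite{BB}.

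The admissible set $\mathcal C$ consists of the triples $(\phi,A,u)\in H^1(\Omega;\mathbb C)\times\mathcal X\times L^2(\Gamma;\mathbb C)$ such that
\begin{align}
\int_\Omega\Big(\nabla_A\phi\cdot\overline{\nabla_A\varphi}+\kappa^2(|\phi|^2-1)\phi\bar\varphi\Big)&=\int_\Gamma u\bar\varphi,\label{w1}\\
\int_{\Omega_1}(\curl A-B_0)\cdot\curl W&=\int_\Omega j\cdot W,\label{w2}
\end{align}
for all $\varphi\in H^1(\Omega;\mathbb C)$ and $W\in H(\curl,\Omega_1)\cap H^1_{loc}(\Omega_1)$. Thus the second equation of \eqref{GL} holds across $\Gamma$, with its natural boundary condition. The proof in \cite{BB} also uses it in this form, with $W=A$.

Finally, set $\nu(f)=\kappa^2(f^3-f)$ and
$$\mathcal S=\{f\in L^4(\Omega):\ f\ge0,\ \Delta f\ge\nu(f)\text{ in }\mathcal D'(\Omega)\},\qquad \mathcal K=\{f^2:\ f\in\mathcal S\}.$$

\begin{thm}\label{main}
For $K_1>0$ and $\varepsilon,K_2\ge0$, let
$$J(\phi,A,u)=\frac\varepsilon2\|\nabla\phi\|_2^2+K_1\big\||\phi|^2-|\phi_d|^2\big\|_2^2+K_2\|u\|_{L^2(\Gamma)}^2.$$
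\begin{enumerate}
\item[(i)] If $K_2>0$, then $J$ attains its minimum on $\mathcal C$ for every $\varepsilon\ge0$.
\end{enumerate}
Assume in addition that $\Omega$ is simply connected and that $\curl B_0=0$ in $\Omega$. Then the following statements hold.
\begin{enumerate}
\item[(ii)] The closure of $\{|\phi|^2:(\phi,A,u)\in\mathcal C\}$ in $L^2(\Omega)$ is $\mathcal K$, and $\mathcal K$ is convex.
\item[(iii)] Let $\varrho_*$ be the $L^2$ projection of $|\phi_d|^2$ onto $\mathcal K$. If $\varepsilon=K_2=0$, then
$$\inf_{\mathcal C}J=J_*:=K_1\big\|\varrho_*-|\phi_d|^2\big\|_2^2,$$
and $|\phi_n|^2\to\varrho_*$ in $L^2(\Omega)$ along every minimizing sequence. Moreover, as $(\varepsilon,K_2)\to(0,0)$ with $K_2>0$, any minimizers given by (i) satisfy $J\to J_*$ and $|\phi|^2\to\varrho_*$ in $L^2(\Omega)$.
\item[(iv)] If $\varepsilon=K_2=0$ and $|\phi_d|$ is a constant in $(0,1)$, then the infimum is $0$ and is not attained.
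\end{enumerate}
\end{thm}

\begin{proof}
Steps 1 and 2 prove (i), Steps 3 to 11 prove (ii), and Step 12 proves (iii) and (iv). We often use the diamagnetic inequality $|\nabla|\phi||\le|\nabla_A\phi|$.

\step{1}{The potential generated by a current.}
Let $\mathcal H$ be the space of curl-free fields in $\mathcal X$, and let $X$ be its $L^2$-orthogonal complement in $\mathcal X$. We use the following standard facts about bounded Lipschitz domains (see \cite{ABDG}).
\begin{itemize}
\item The space $\mathcal H$ is finite dimensional, its elements have harmonic components, and their periods identify it with the first real cohomology group of $\Omega_1$.
\item Every field in $H(\curl,\Omega_1)$ is the orthogonal sum of an element of $X$ and a curl-free field.
\item The Friedrichs inequality holds: on $X$, the norm $\|W\|_X:=\|\curl W\|_{L^2(\Omega_1)}$ controls the $L^2(\Omega_1)$ norm.
\end{itemize}
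By interior regularity, $\|W\|_X$ also controls the $H^1(\Omega)$ and $L^6(\Omega)$ norms. For $Y\in L^{6/5}(\Omega;\mathbb R^3)$, define $a_0,\mathcal GY\in X$ by
$$(a_0,W)_X=\int_{\Omega_1}B_0\cdot\curl W,\qquad(\mathcal GY,W)_X=\int_\Omega Y\cdot W,\qquad\forall W\in X.$$

If $Y\in L^2(\Omega)$ is extended by zero, then $-\Delta\mathcal GY$ is the component of $Y$ orthogonal to the curl-free fields. Hence $\mathcal G$ is bounded from $L^2(\Omega)$ into $H^2$ of a neighborhood of $\overline\Omega$, and compact into $C(\overline\Omega)$. As $\mathcal G$ is symmetric, it extends by duality to vector measures on $\overline\Omega$, and
\begin{equation}\label{meas}
\Sigma_n\overset{*}{\rightharpoonup}\Sigma\quad\Longrightarrow\quad\mathcal G\Sigma_n\to\mathcal G\Sigma\text{ in }L^2(\Omega).
\end{equation}

\step{2}{Proof of (i).}
The set $\mathcal C$ contains $(0,a_0,0)$. Let $(\phi_n,A_n,u_n)$ be a minimizing sequence, so that $u_n$ is bounded in $L^2(\Gamma)$. Taking $\varphi=\phi_n$ in \eqref{w1} and applying the trace inequality to $|\phi_n|$, we get
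$$\|\nabla_{A_n}\phi_n\|_2^2+\kappa^2\|\phi_n\|_4^4\le\kappa^2\|\phi_n\|_2^2+C\big(\|\nabla_{A_n}\phi_n\|_2+\|\phi_n\|_2\big).$$
Hence $\nabla_{A_n}\phi_n$ is bounded in $L^2$, $|\phi_n|$ in $H^1$, and $j_n$ in $L^{3/2}$. By \eqref{w2}, $A_n=a_0+\mathcal Gj_n+H_n$ with $H_n\in\mathcal H$, and $\mathcal Gj_n$ is bounded in $X$.

Suppose first that $\varepsilon=0$. The fields $H\in\mathcal H$ with periods in $2\pi\mathbb Z$ form a lattice of full rank. Each is locally $\nabla\chi$ with $e^{i\chi}$ single valued, and $(e^{-i\chi}\phi_n,A_n-H,e^{-i\chi}u_n)$ is admissible with the same cost. We may therefore take $H_n$ bounded.

Suppose next that $\varepsilon>0$ and $\|H_n\|_{L^2}\to\infty$ along a subsequence. Then $\phi_n$ is bounded in $H^1$, so $A_n\phi_n$ and $H_n\phi_n$ are bounded in $L^2$. Along a further subsequence, $\phi_n\to\phi$ in $L^4$ and $H_n/\|H_n\|_{L^2}\to H\ne0$, with $H\phi=0$. Since $H$ is analytic, $\phi=0$. Thus $\inf J\ge K_1\|\phi_d\|_4^4$, and $(0,a_0,0)$ is a minimizer.

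It remains to treat bounded $H_n$. In this case $A_n$ is bounded in $\mathcal X$ and in $H^1(\Omega)$, and so $\phi_n$ is bounded in $H^1$. A subsequence converges weakly to some $(\phi,A,u)$, with $\phi_n\to\phi$ and $A_n\to A$ in $L^4(\Omega)$. Then $\nabla_{A_n}\phi_n\rightharpoonup\nabla_A\phi$ in $L^2$ and $j_n\rightharpoonup j$ in $L^{4/3}$. So \eqref{w1} and \eqref{w2} pass to the limit, and lower semicontinuity of $J$ gives (i).

\step{3}{The set of subsolutions.}
From now on the additional assumptions are in force. Let $\mathcal R$ be the $L^4$ closure of $\{|\phi|:(\phi,A,u)\in\mathcal C\}$. Squaring is a homeomorphism between the nonnegative cones of $L^4$ and $L^2$, so we must show that $\mathcal R=\mathcal S$ and that $\mathcal K$ is convex.

For $0\le\zeta\in C_c^\infty(\Omega)$ and $f_\tau=(|\phi|^2+\tau)^{1/2}$, take $\varphi=\zeta\phi/f_\tau$ in \eqref{w1}. Since $|\nabla f_\tau|\le|\nabla_A\phi|$, the real part gives
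$$\int_\Omega\nabla f_\tau\cdot\nabla\zeta+\kappa^2\int_\Omega(|\phi|^2-1)\frac{|\phi|^2}{f_\tau}\,\zeta\le0.$$
Letting $\tau\to0$ yields $|\phi|\in\mathcal S$. As $\mathcal S$ is closed in $L^4$, we have $\mathcal R\subset\mathcal S$.

Call $g$ a \emph{regular subsolution} if
\begin{equation}\label{reg}
g\in H^1(\Omega)\cap C(\overline\Omega),\qquad\min g>0,\qquad\Delta g=\nu(g)+Vg\ \text{ with }\ 0\le V\in C(\overline\Omega).
\end{equation}
We claim that such functions are dense in $\mathcal S$. Let $f\in\mathcal S$. Since $\Omega$ is Lipschitz, there are a finite smooth partition of unity $\{\chi_k\}$ on $\overline\Omega$, vectors $e_k$ and $c>0$ such that $B(x+\tau e_k,c\tau)\Subset\Omega$ for $x\in\overline\Omega\cap\operatorname{supp}\chi_k$ and small $\tau>0$. Let $f_k(x)$ be the mollification of $f$ over this ball. Since $\nu$ is convex on $[0,\infty)$, Jensen's inequality gives $\Delta f_k\ge\nu(f_k)$. The function $\tilde f=\sum\chi_kf_k$ tends to $f$ in $L^4$ as $\tau\to0$, and
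$$\Delta\tilde f=\sum\chi_k\Delta f_k+e,\qquad e=\sum\Big(2\dv\big((f_k-f)\nabla\chi_k\big)-(f_k-f)\Delta\chi_k\Big).$$
Extend the functions $f_k-f$ by zero, and let $q$ be the Newtonian potential of $e$. Then $-\Delta q=e$ and $q\to0$ in $W^{1,4}(\Omega)\subset C(\overline\Omega)$. Put
$$\tilde q=q+\|q\|_\infty+\tau,\qquad\lambda=1-\|\tilde q\|_\infty,\qquad g=\lambda(\tilde f+\tilde q).$$
Then $g>0$ on $\overline\Omega$ and $g\to f$ in $L^4$. By convexity of the cube,
$$g^3\le\lambda\tilde f^3+\lambda^3\tilde q^3(1-\lambda)^{-2}\le\lambda\tilde f^3+\lambda\tilde q.$$
Hence $\nu(g)\le\lambda\nu(\tilde f)\le\lambda\sum\chi_k\Delta f_k=\Delta g$. As $\Delta g\in C(\overline\Omega)$, the function $g$ satisfies \eqref{reg}, and the claim follows.

Let $g_1,g_2$ be regular subsolutions, $0<t<1$, and $f^2=tg_1^2+(1-t)g_2^2$ with $f>0$. By Cauchy-Schwarz, $|\nabla f|^2\le t|\nabla g_1|^2+(1-t)|\nabla g_2|^2$. Computing $\Delta f^2$, we obtain
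$$f\Delta f\ge tg_1\Delta g_1+(1-t)g_2\Delta g_2\ge\kappa^2\big(tg_1^4+(1-t)g_2^4-f^2\big)\ge f\nu(f).$$
By density, $\mathcal K$ is convex.

It remains to prove that every regular subsolution belongs to $\mathcal R$. We fix $g$ and $V$ as in \eqref{reg}.

\step{4}{Realizable potentials.}
For a Lipschitz function $m\ge1$ on $\Gamma$, the constants $1$ and $\max m$ are a subsolution and a supersolution. So there is $\rho\in H^1(\Omega)$ with
$$\Delta\rho=\nu(\rho),\qquad\rho|_\Gamma=m,\qquad1\le\rho\le\max m.$$
Since $\nu$ increases on $[1,\infty)$, the comparison principle applies to these solutions. A theorem of Ne\v cas \cite[Theorem 4.24]{McL} states that on a Lipschitz domain an $H^1$ function with Laplacian in $L^2(\Omega)$ and trace in $H^1(\Gamma)$ has normal derivative in $L^2(\Gamma)$. Thus $\partial_n\rho\in L^2(\Gamma)$.

Let $\rho_0$ correspond to the constant $m_0=\max(1,\max g)$. By comparison, $v_g:=g/\rho_0\le1$. Fix $\Lambda>0$, let $\mathcal U=\{v\in H^1(\Omega;\mathbb C):|v|\le1\}$, and set
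$$F_\rho(v,A)=\int_\Omega\Big(\rho^2|\nabla_Av|^2+\frac{\kappa^2}2\rho^4(1-|v|^2)^2\Big)+\Lambda\int_\Gamma(|v|^2-v_g^2)^2.$$
We say that $a\in L^2(\Omega;\mathbb R^3)$ is \emph{realizable} if there are $v\in\mathcal U$ and $b\in X$ such that $\rho_0|v|\in\mathcal R$ and
\begin{equation}\label{real}
F_{\rho_0}(v,a+b)+\|b\|_X^2\le F_{\rho_0}(\psi,a),\qquad\forall\psi\in\mathcal U.
\end{equation}
By gauge invariance, $a+\nabla\chi$ is then realizable for every real $\chi\in H^1(\Omega)$.

We shall use the following compactness property. Suppose that $a_n\to a$ in $L^2$ and that the left side of \eqref{real} is bounded along $(v_n,a_n,b_n)$. Since $|v_n|\le1$, the pair $(v_n,b_n)$ is bounded in $H^1\times X$. A subsequence converges weakly, $v_n$ converges in $L^4$, and the left side of \eqref{real} is lower semicontinuous along it.

By a \emph{disc} we mean the part of $\Gamma$ lying over a closed round disc in a Lipschitz graph chart. For an oriented curve $\gamma$, let $[\gamma]$ be the vector measure $W\mapsto\oint_\gamma W\cdot dx$. Steps 5 to 9 prove the following.

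\medskip\noindent\textbf{Claim.} \emph{If $\Sigma=\sum_DI_D[\partial D]$ is a finite sum over disjoint discs, with $I_D\in\mathbb R$, then $a_0+\mathcal G\Sigma$ is realizable.}

\step{5}{Thin wires on the boundary.}
Discard the zero terms and orient the curves so that $I_D>0$. Polar coordinates in the chart and the height above the graph give bi-Lipschitz coordinates
$$(s,y,z)\in(\mathbb R/2\pi\mathbb Z)\times(-r_0,r_0)\times[0,r_0)$$
on disjoint collars of the curves $\partial D$ in $\overline\Omega$. Here $\Gamma=\{z=0\}$, $\partial D=\{y=z=0\}$, and $s$ follows the orientation.

Given $N\in\mathbb N$, replace each $\partial D$ by $N$ distinct curves $\gamma_l=\{y=y_l,\ z=0\}$ with $|y_l|<r_0/2N$, and give each the current $I_l=I_D/N$. Then $\Sigma_N=\sum_lI_l[\gamma_l]\overset*\rightharpoonup\Sigma$ as $N\to\infty$. Choose $r_*<r_0/2$ so that the tubes $\{|(y-y_l,z)|<r_*\}$ are disjoint. Let $r_l=|(y-y_l,z)|$ in the $l$-th tube and $r_l=r_*$ elsewhere, and let $r=\min_lr_l$.

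We introduce a large number $R$ and a small width $\delta$, and put
$$\mu_l=RI_l,\qquad M_l=(\mu_l/\delta)^{1/2}.$$
In Steps 5 to 9, the constants $c,C,C_0,C_1$ depend only on $\Omega$ and the collars, and \emph{not on $N$, $R$ or $\delta$}. Constants $C'$ may depend on all the fixed data, including $N$ and $R$, but not on $\delta$. The symbol $o(1)$ refers to $\delta\to0$ with everything else fixed.

Choose $C_1$ with $\dist(\cdot,\gamma_l)\le C_1r_l$ in the $l$-th tube, and let $C_0=3C_1$. Let $m_l:\Gamma\to[0,M_l]$ be Lipschitz, equal to $M_l$ within distance $C_0\delta$ of $\gamma_l$, and zero beyond distance $2C_0\delta$. Let $\rho$ be the solution from Step 4 with boundary value $m_0+\sum m_l$. We show that, for some $\alpha\in(1,2)$ depending only on $\Omega$ and for small $\delta$,
\begin{equation}\label{rho}
0\le\rho-\rho_0\le C\sum_lM_l(1+r_l/\delta)^{-\alpha/2},\qquad\rho\ge cM_l\ \text{ on }\{r_l<\delta\}.
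\end{equation}

Let $\mathcal P$ denote harmonic extension. The function $\rho-\rho_0$ is nonnegative and subharmonic, so it is at most $\sum\mathcal Pm_l$. Dahlberg's theorem \cite{D} gives $p\in(1,2)$ such that, for $m\in C(\Gamma)$, the nontangential maximal function of $\mathcal Pm$ has $L^p(\Gamma)$ norm at most $C\|m\|_{L^p(\Gamma)}$. In particular,
$$\int_{\Omega\cap\{\dist(\cdot,\Gamma)<t\}}|\mathcal Pm|^p\le Ct\int_\Gamma|m|^p,\qquad\forall t>0.$$
Suppose that $d=\dist(x,\gamma_l)\ge4C_0\delta$. Split $m_l$ into continuous nonnegative pieces $m_{l,t}$ supported in $\{t\le|\cdot-x|\le4t\}$, where $t=2^kd/4$ and $k\ge0$. Each support has area at most $Ct\delta$. The extension of $\mathcal Pm_{l,t}$ by zero is subharmonic in $B(x,t)$, and this ball lies within $5t$ of $\Gamma$ unless $m_{l,t}=0$. The mean value inequality gives
$$\big(\mathcal Pm_{l,t}(x)\big)^p\le Ct^{-3}\cdot t\cdot M_l^p\,t\delta=CM_l^p\,\delta/t.$$
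Summing, we find $\mathcal Pm_l(x)\le CM_l(\delta/d)^{1/p}$. Since also $\mathcal Pm_l\le M_l$ and $r_l\le C\dist(\cdot,\gamma_l)$, the upper bound holds with $\alpha=2/p$.

If $r_l(x)<\delta$, a fixed fraction of the ball $B(x,2C_1\delta)$ lies outside $\Omega$, and $\rho\ge M_l$ on its intersection with $\Gamma$. In this ball, the extension of $(M_l-\rho)^+$ by zero has Laplacian at least $-\kappa^2M_l^3$. Therefore
$$M_l-\rho(x)\le(1-c)M_l+C\kappa^2M_l^3\delta^2.$$
As $M_l^2\delta^2\to0$, this completes the proof of \eqref{rho}.

Outside the $l$-th tube, the $l$-th term in \eqref{rho} tends to zero uniformly. Since $\alpha>1$, integration over the tubes gives
\begin{equation}\label{L4}
\limsup_{\delta\to0}\|\rho-\rho_0\|_4^4\le C\sum_l\mu_l^2=\frac{CR^2}N\sum_DI_D^2.
\end{equation}

\step{6}{An energy that favors winding.}
For $v\in H^1(\Omega;\mathbb C)$, let $Z_l(s)$ be the mean of $v(s,\cdot,\cdot)$ over the half-disc $\{r_l<\delta\}$, and define
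$$T_l(v)=\int_0^{2\pi}\frac{\im(\bar Z_lZ_l')}{\max(|Z_l|^2,1/4)}\,ds.$$
The integrand is bounded in modulus by $2|Z_l'|$. The map $v\mapsto Z_l$ is linear and bounded into $H^1(\mathbb R/2\pi\mathbb Z)$, so $T_l$ is sequentially weakly continuous. If $|Z_l|\ge1/2$ everywhere, then $T_l=2\pi\deg Z_l$.

We minimize over $\mathcal U\times X$ the functional
$$\mathcal F(v,A)=F_\rho(v,A)+\|A-a_0\|_X^2+\sum_l\Big(\frac{\mu_l}{\delta^2}\int_{\Gamma\cap\{r_l<\delta\}}(1-|v|^2)^2-2I_lT_l(v)\Big).$$
By \eqref{rho} and H\"older's inequality,
$$|T_l(v)|\le C\delta^{-2}\int_{\{r_l<\delta\}}(|\nabla_Av|+|A|)\le C'\delta^{-1/2}\big(\|\rho\nabla_Av\|_2+\|A\|_6\big).$$
The direct method gives a minimizer $(v,A)$, which depends on $\delta$. Since $\mathcal F(1,a_0)\le C'$, it satisfies $\|\rho\nabla_Av\|_2^2\le C'/\delta$. Variation of $A$ yields
\begin{equation}\label{Aeq}
A=a_0+\mathcal Gj,\qquad j=\rho^2\im(\bar v\,\nabla_Av).
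\end{equation}

For a Lipschitz function $\eta$ with values in $[0,1]$, let $v\wedge\eta=\min(|v|,\eta)\,v/|v|$, taken to be $0$ where $v=0$. This function belongs to $\mathcal U$, and almost everywhere
\begin{equation}\label{trunc}
|\nabla_A(v\wedge\eta)|^2\le\mathbf 1_{\{\eta>0\}}|\nabla_Av|^2+|\nabla\eta|^2.
\end{equation}
For $2\delta\le t<r_*$, take $\eta=1$ on $\{r\le t/2\}$, $\eta=0$ on $\{r\ge t\}$, and $\eta$ affine in $r$ in between. Replacing $v$ by $v\wedge\eta$ does not change the sum over $l$ in $\mathcal F$. So minimality, \eqref{rho} and \eqref{L4} give, uniformly in $t$,
\begin{equation}\label{tail}
\int_{\{r\ge t\}}\rho^2|\nabla_Av|^2\le\int_\Omega\rho^2|\nabla\eta|^2+C'\le C'(1+\delta^{\alpha-1}t^{-\alpha}).
\end{equation}
By H\"older's inequality, for $1\le q\le2$,
$$\|j\|_{L^q(\{t\le r\le2t\})}\le C'(1+\delta^{\alpha-1}t^{-\alpha})\,t^{2/q-1}.$$
The global energy bound gives $\|j\|_{L^q(\{r\le2\delta\})}\le C'\delta^{2/q-2}$. Summing over dyadic $t$ with $q=1$ and $q=6/5$, and using \eqref{Aeq}, we obtain
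\begin{equation}\label{jA}
\|j\|_1\le C',\qquad\|A\|_6\le C'(1+\|j\|_{6/5})\le C'\delta^{-1/3}.
\end{equation}

\step{7}{The winding numbers are well defined.}
We show that $R$ can be fixed, independently of $N$, so that for small $\delta$
\begin{equation}\label{clear}
|Z_l(s)|\ge3/4\qquad\text{for all }l\text{ and }s.
\end{equation}
Fix $l$ and $s_0$. The estimates below are uniform in $s_0$. Define
$$\mathcal E(v;U)=\frac1{\mu_l}\int_U\rho^2|\nabla_Av|^2+\frac1{\delta^2}\int_{U\cap\Gamma\cap\{r_l<\delta\}}(1-|v|^2)^2.$$
In the rest of this step, gradients and integrals refer to the variables $\sigma=(s-s_0)/\delta$ and $\xi=(y-y_l,z)/\delta$. Let
$$Q_t=\{|\sigma|<t,\ |\xi|<t,\ \xi_2\ge0\},\qquad Q'=Q_{4R}\cap\{|\xi|<1\}.$$
The two densities in $\mathcal E$ become comparable to $\omega|\nabla_{\tilde A}v|^2$ and $(1-|v|^2)^2$, where $\omega=\rho^2/M_l^2$ and $\tilde A$ is the pullback of $A$. By \eqref{rho} and \eqref{jA}, for small $\delta$,
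$$\omega\le C(1+|\xi|)^{-\alpha}\text{ on }Q_{4R},\qquad\omega\ge c\text{ on }Q',\qquad\|\tilde A\|_{L^6(Q_{4R})}\le C'\delta^{1/6}.$$
The two potential terms of $F_\rho$ contribute $o(1)$ on $Q_{4R}$, and $I_l/\mu_l=1/R$. Hence, if $v'\in\mathcal U$ agrees with $v$ outside $U\subset Q_{4R}$, minimality gives
\begin{equation}\label{loc}
\mathcal E(v;U)\le\mathcal E(v';U)+\frac CR\int_{Q'}(|\nabla v|+|\nabla v'|)+o(1).
\end{equation}

We build cutoffs from the functions
$$q=\frac{\min(\sigma-\sigma_-,\ \sigma_+-\sigma)-2|\xi|}{\ell+|\xi|},\qquad\ell\ge1,\quad\sigma_-<\sigma_+.$$
On $\{|q|<1\}$ we have $|\nabla q|\le C/(\ell+|\xi|)$. For fixed $\xi$, this set has length at most $4(\ell+|\xi|)$. Since $1<\alpha<2$,
\begin{equation}\label{cut}
\int_{Q_{4R}\cap\{|q|<1\}}\omega|\nabla q|^2\le C\int_{\mathbb R^2}\frac{d\xi}{(1+|\xi|)^\alpha(\ell+|\xi|)}\le C\ell^{1-\alpha}.
\end{equation}

\emph{The local energy is bounded.} Let $S=\sup_{s_0}\mathcal E(v;Q_R)$, which is finite. Then $\int_{Q'}|\nabla v|\le C\sqrt{RS}+o(1)$. Take $\ell=1$, $\sigma_\pm=\pm3R$ and
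$$v'=\min(1,q^+)+v\wedge\min(1,q^-).$$
This agrees with $v$ outside $U=\{q>-1\}\subset Q_{4R}$. By \eqref{trunc} and \eqref{cut}, and because $Q'\cap\Gamma\cap\{|q|<1\}$ has bounded area,
$$\mathcal E(v';U)\le\mathcal E(v;\{-1<q<0\})+C+o(1).$$
Also $\int_{Q'}|\nabla v'|\le\int_{Q'}|\nabla v|+C$. As $Q_R\subset\{q>0\}$, inequality \eqref{loc} gives $S\le C+C\sqrt{S/R}+o(1)$. Thus $S\le C$.

\emph{The local energy is small.} Now take $\ell=R^{1/4}$, with $R$ large. Since $S\le C$, there are intervals
$$(\sigma_-,\sigma_-+4\ell)\subset(-R,-R/2),\qquad(\sigma_+-4\ell,\sigma_+)\subset(R/2,R),$$
such that the parts $P_\pm$ of $Q'$ over them satisfy $\mathcal E(v;P_\pm)\le C\ell/R$. Let $v_\pm$ be the mean of $v$ on $P_\pm$, and let $c_\pm$ be a unit complex number nearest to $v_\pm$. Then $|v-c_\pm|\le2|v-v_\pm|+1-|v|^2$. The trace and Poincar\'e inequalities give
\begin{equation}\label{ends}
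\int_{P_\pm\cap\Gamma}|v-c_\pm|^2\le C\ell^3/R+o(1)=C/\ell+o(1).
\end{equation}
Choose a real function $\theta(\sigma)$ with $e^{i\theta}=c_\pm$ on $P_\pm$ and $|\theta'|\le C/R$. Put
$$\zeta=\min(1,q^+),\qquad v'=(1-\zeta)v+\zeta e^{i\theta},\qquad U=\{q>0\}\subset Q_R.$$
We have $\zeta=1$ on $(U\cap Q')\setminus(P_+\cup P_-)$, and in particular on $Q_1$. So by \eqref{ends} the boundary part of $\mathcal E(v';U)$ is at most $C/\ell+o(1)$. Next,
$$\nabla_{\tilde A}v'=(1-\zeta)\nabla_{\tilde A}v+\zeta\nabla_{\tilde A}e^{i\theta}+(e^{i\theta}-v)\nabla\zeta.$$
By \eqref{cut} and the bound $R^{-2}\int_{Q_R}\omega\le CR^{1-\alpha}$, the last two terms have weighted $L^2$ norm at most $C\ell^{(1-\alpha)/2}+o(1)$. Expanding the square in the original metric and using $S\le C$, we find
$$\mathcal E(v';U)\le\mathcal E(v;U\setminus Q_1)+C\ell^{(1-\alpha)/2}+o(1).$$
The integral over $Q'$ in \eqref{loc} is at most $C\sqrt R$. Therefore
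$$\mathcal E(v;Q_1)\le C\ell^{(1-\alpha)/2}+o(1).$$
Finally, the trace and Poincar\'e inequalities on $Q_1$ give
$$(1-|Z_l(s_0)|)^2\le C\mathcal E(v;Q_1)+o(1).$$
This proves \eqref{clear} for an $R$ that depends only on $\Omega$ and the collars. We fix this $R$.

\step{8}{The minimizer gives an admissible state.}
Let $\varphi\in H^1\cap L^\infty$. As $\tau\to0$, the functions $(v+\tau\varphi)\wedge1$ tend to $v$ uniformly. By \eqref{clear}, they have the same values of $T_l$ as $v$ for small $\tau$. Truncation at $1$ increases none of the other terms of $\mathcal F$, because $v_g\le1$. So $v$ is an unconstrained critical point of the sum of those other terms:
\begin{equation}\label{veq}
\int_\Omega\Big(\rho^2\nabla_Av\cdot\overline{\nabla_A\varphi}+\kappa^2\rho^4(|v|^2-1)v\bar\varphi\Big)=\int_\Gamma kv\bar\varphi
\end{equation}
for some real $k\in L^\infty(\Gamma)$. Now use the identity
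$$\nabla_A(\rho v)\cdot\overline{\nabla_A(\rho\varphi)}=\rho^2\nabla_Av\cdot\overline{\nabla_A\varphi}+\nabla\rho\cdot\nabla(\rho v\bar\varphi)$$
and the equation of $\rho$. They show that $\phi=\rho v$ satisfies \eqref{w1} with
$$u=(\partial_n\rho+k/\rho)\,v\in L^2(\Gamma),$$
first for bounded test functions and then for all by density. The supercurrent of $\phi$ is the field $j\in L^2$ of \eqref{Aeq}.

Taking $\varphi=i\chi v$ in \eqref{veq}, with $\chi$ real and smooth, and using density, we get
\begin{equation}\label{div}
\int_\Omega j\cdot\nabla\chi=0,\qquad\forall\chi\in H^1(\Omega).
\end{equation}
Curl-free fields are gradients on the simply connected set $\Omega$, so \eqref{w2} holds for them. It holds on $X$ by \eqref{Aeq}. Hence $(\rho v,A,u)\in\mathcal C$.

\step{9}{Proof of the Claim.}
Set $t=1/|\log\delta|$, $\Omega^i=\{r<t^2\}$ and $\Omega^o=\Omega\setminus\Omega^i$, and split $j=j^i+j^o$ accordingly. By \eqref{rho}, $\rho-\rho_0\to0$ uniformly on $\{r\ge t^3\}$. By \eqref{tail}, $\|j^o\|_2\le C'$. By \eqref{L4}, $\|\rho\|_{L^3(\Omega^i)}\to0$.

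The cutoff
$$\eta=\min\Big(1,\frac{|\log(r/t^2)|}{|\log t|}\Big)$$
vanishes on $\{r=t^2\}$, equals $1$ outside $\{t^3<r<t\}$, and satisfies $\|\nabla\eta\|_2^2\le C'/|\log t|\to0$. By \eqref{trunc}, truncation by $\eta$ increases the part of $F_\rho$ carried by either region by at most $o(1)$. It leaves the sum over $l$ in $\mathcal F$ unchanged.

We first identify the limit of $j^i$. Take $v\wedge\eta$ and multiply it by $e^{\pm is}$ in $\{r_l<t^2\}$. By \eqref{clear}, this changes $T_l$ by $\pm2\pi$. Minimality gives
$$0\le\pm2\Big(\int_{\{r_l<t^2\}}j\cdot\nabla s-2\pi I_l\Big)+o(1),$$
so this integral tends to $2\pi I_l$.

Let $W$ be a smooth field and $c_W=\frac1{2\pi}\oint_{\gamma_l}W\cdot dx$. In the $l$-th tube, with $s=s(x)$, define
$$\chi(x)=\int_0^s\big(W(\gamma_l)\cdot\gamma_l'-c_W\big)\,ds'+W(\gamma_l(s))\cdot(x-\gamma_l(s)).$$
This function is single valued and Lipschitz, and $W=c_W\nabla s+\nabla\chi+O(r_l)$ almost everywhere. By \eqref{div},
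$$\int_{\{r_l<t^2\}}j\cdot\nabla\chi=-\int_{\{t^2<r_l<t\}}j^o\cdot\nabla\big((1-\eta)\chi\big)\to0.$$
Together with $\|j\|_1\le C'$, this shows that $j^i\overset*\rightharpoonup\Sigma_N$. By \eqref{meas} and \eqref{Aeq}, we can write $A=a_\delta+b_\delta$, where
$$a_\delta=a_0+\mathcal Gj^i\to a^N:=a_0+\mathcal G\Sigma_N\ \text{ in }L^2(\Omega),\qquad b_\delta=\mathcal Gj^o,\qquad\|b_\delta\|_X\le C'.$$

Given $\psi\in\mathcal U$, we compare $(v,A)$ with $(v',a_\delta)$, where $v'=v\wedge\eta$ in $\Omega^i$ and $v'=\psi\wedge\eta$ in $\Omega^o$. We have
\begin{align*}
\int_{\Omega^i}\rho^2|\nabla_{a_\delta}v|^2&=\int_{\Omega^i}\rho^2|\nabla_Av|^2+2\int_\Omega j^i\cdot b_\delta+\int_{\Omega^i}\rho^2|v|^2|b_\delta|^2,\\
\|a_\delta-a_0\|_X^2&=\|A-a_0\|_X^2-2\int_\Omega j^i\cdot b_\delta-\|b_\delta\|_X^2.
\end{align*}
The cross terms cancel, and the last integral in the first line is $o(1)$. Write $F^o_\rho$ for the part of $F_\rho$ carried by $\{r\ge t^2\}$. Minimality now yields
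$$F^o_\rho(v,A)+\|b_\delta\|_X^2\le F^o_\rho(\psi,a_\delta)+o(1)\le F_{\rho_0}(\psi,a^N)+o(1).$$
Let $v_\delta=\mathbf 1_{\Omega^o}(v\wedge\eta)\in\mathcal U$. Then $\|v_\delta-v\|_4\to0$ and, since $\rho_0\le\rho$,
$$F_{\rho_0}(v_\delta,a_\delta+b_\delta)+\|b_\delta\|_X^2\le F_{\rho_0}(\psi,a^N)+o(1).$$
By the compactness property in Step 4, a subsequence of $(v_\delta,b_\delta)$, independent of $\psi$, converges to a pair $(v^N,b^N)$ satisfying \eqref{real} with $a=a^N$. Since $\rho|v|\in\mathcal R$ by Step 8, estimate \eqref{L4} gives
$$\dist_{L^4}\big(\rho_0|v^N|,\mathcal R\big)^4\le\frac{CR^2}N\sum_DI_D^2.$$
Here $C$ and $R$ do not depend on $N$, and $a^N\to a_0+\mathcal G\Sigma$ in $L^2$ by \eqref{meas}. Letting $N\to\infty$ and using compactness again proves the Claim.

\step{10}{Runge approximation.}
Let $E\subset\Omega$ be a finite union of disjoint closed balls. Let $L$ be a union of segments joining each center to a nearest point of $\Gamma$. Let $U=\{\dist(\cdot,E\cup L)<\tau\}$, with $\tau$ so small that $U\Subset\Omega_1$, and put $\Omega_U=E\cup(\Omega\setminus U)$. For $\beta>0$, define
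$$A^\beta=\tfrac\beta2(-x_2,x_1,0)\ \text{ on }E,\qquad A^\beta=0\ \text{ on }\Omega\setminus U.$$
We show that $A^\beta$ is a limit in $L^2(\Omega_U)$ of realizable potentials.

The map $Y\mapsto(\curl\mathcal GY)\cdot n$ is bounded from $L^2(\Omega)$ to $L^2(\Gamma)$. Let $\mathcal L$ be its adjoint. By Stokes' theorem, $\mathcal L\mathbf 1_D=\mathcal G[\partial D]$ for a disc $D$ oriented by $n$. By Vitali's covering theorem, finite sums $\sum I_D\mathbf 1_D$ over disjoint discs are dense in $L^2(\Gamma)$. The Claim therefore shows that the $L^2$ closure of the realizable potentials contains $a_0+\mathcal Z$, where
$$\mathcal Z=\mathcal L(L^2(\Gamma))+\nabla H^1(\Omega).$$
By the Hahn-Banach theorem, it suffices to take $Y\in L^2(\Omega)$ that vanishes outside $\Omega_U$ and is orthogonal to $\mathcal Z$, and to show that $Y$ is orthogonal to $a_0$ and $A^\beta$.

Put $B=\curl\mathcal GY$. Since $Y$ annihilates the curl-free fields,
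\begin{equation}\label{BY}
\int_{\Omega_1}B\cdot\curl W=\int_\Omega Y\cdot W,\qquad\forall W\in H(\curl,\Omega_1).
\end{equation}
Also $\dv B=0$ in $\Omega_1$ and $B\cdot n=0$ on $\Gamma$. So $B$ is orthogonal in $L^2(\Omega)$ to all gradients, that is, to all curl-free fields on $\Omega$.

By the Friedrichs inequality on $\Omega$ and the Riesz theorem, there is $B'\in L^2(\Omega)$ with $\int_\Omega B'\cdot\curl W=\int_\Omega Y\cdot W$ for all $W\in H(\curl,\Omega)$. Then $B-B'$ is curl-free in $\Omega$, and
$$\int_{\Omega_1}|B|^2=\int_\Omega Y\cdot\mathcal GY=\int_\Omega B'\cdot B=\int_\Omega|B|^2.$$
Thus $B=0$ outside $\Omega$. Since $\curl B_0=0$ in $\Omega$,
$$\int_\Omega Y\cdot a_0=(a_0,\mathcal GY)_X=\int_\Omega B_0\cdot B=0.$$

In $U\setminus E$ the field $B$ has zero curl and zero divergence, so it is analytic. Each component of $U$ contains a point of $\Gamma$ and stays connected when the balls are removed. Hence each component of $U\setminus E$ meets $\Omega_1\setminus\overline\Omega$, and $B=0$ in $U\setminus E$. It follows that $\mathbf 1_EB$ is divergence-free with compact support, so $\int_EB=0$. Take $W=\frac\beta2\zeta\,(-x_2,x_1,0)$ in \eqref{BY}, with $\zeta\in C_c^\infty(U)$ equal to $1$ near $E$. This gives $\int Y\cdot A^\beta=\beta\int_EB_3=0$, as required.

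\step{11}{Holes and homogenization.}
Let $x_k$ be the centers of those cubes of a grid of small side $h$ that lie in $\Omega$ and have $V(x_k)>0$. Let $E=E_h$ be the union of the closed balls with centers $x_k$ and radii $V(x_k)h^3/4\pi$. Let $w_h$ equal $0$ on $E_h$, equal $1$ outside the balls $B(x_k,h/3)$, and be harmonic in the shells between. Its energy in the $k$-th shell and its flux through the outer sphere both equal $V(x_k)h^3(1+O(h^2))$. Consequently, as $h\to0$,
\begin{equation}\label{wh}
w_h\rightharpoonup1\text{ in }H^1(\Omega),\qquad\int_\Omega\zeta|\nabla w_h|^2\to\int_\Omega V\zeta,\quad\forall\zeta\in C(\overline\Omega).
\end{equation}

Fix $h$ for the moment. Let $\psi\in\mathcal U$ vanish in a neighborhood $U$ of $E\cup L$ as in Step 10. Choose realizable potentials $a_\beta$ with $\|a_\beta-A^\beta\|_{L^2(\Omega_U)}\le1/\beta$, and let $(v_\beta,b_\beta)$ be the pairs given by \eqref{real}. As $\beta\to\infty$, we have $F_{\rho_0}(\psi,a_\beta)\to F_{\rho_0}(\psi,0)$. Hence $|v_\beta|$ is bounded in $H^1$, $b_\beta$ in $X$, and $\nabla_{A^\beta}v_\beta$ in $L^2(E)$.

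For $\zeta\in C_c^\infty(\operatorname{int}E)$, the lowest Landau level inequality reads
$$\beta\int_E|\zeta v_\beta|^2\le\int_E|\nabla_{A^\beta}(\zeta v_\beta)|^2,$$
and its right side is bounded. So a weak limit $\hat v$ of $|v_\beta|$ satisfies
\begin{equation}\label{holes}
0\le\hat v\le1,\qquad\hat v=0\text{ on }E,\qquad\rho_0\hat v\in\mathcal R,\qquad F_{\rho_0}(\hat v,0)\le F_{\rho_0}(\psi,0).
\end{equation}
Segments have zero capacity in $\mathbb R^3$, so $v_gw_h$ is an $H^1$ limit of such functions $\psi$. By weak compactness, some $\hat v$ satisfies \eqref{holes} with $\psi=v_gw_h$. For this $\psi$, the right side of the last inequality does not depend on $\Lambda$. Letting $\Lambda\to\infty$, we may require in addition that $\hat v=v_g$ on $\Gamma$. Set $f_h=\rho_0\hat v$.

For real $f\in H^1\cap L^\infty$, let
$$G_V(f)=\int_\Omega\Big(|\nabla f|^2+Vf^2+\frac{\kappa^2}2(1-f^2)^2\Big).$$
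The identity $|\nabla f|^2=g^2|\nabla(f/g)|^2+\nabla g\cdot\nabla(f^2/g)$ and \eqref{reg} show that
\begin{equation}\label{LM}
G_V(f)-\int_\Omega\Big(g^2|\nabla(f/g)|^2+\frac{\kappa^2}2(f^2-g^2)^2\Big)\quad\text{depends only on }f|_\Gamma.
\end{equation}
The same holds with $(g,V)$ replaced by $(\rho_0,0)$. Hence \eqref{holes} and \eqref{wh} give
$$f_h\in\mathcal R,\qquad f_h=0\text{ on }E_h,\qquad f_h=g\text{ on }\Gamma,\qquad G_0(f_h)\le G_0(gw_h)\to G_V(g).$$
Along a subsequence, $f_h\rightharpoonup f$ in $H^1$, with $f\in\mathcal R$, $0\le f\le m_0$ and $f=g$ on $\Gamma$.

For real $\zeta\in C_c^\infty(\Omega)$, integration by parts in the shells gives
$$\int_\Omega\nabla(\zeta f_h)\cdot\nabla w_h=\sum_kV(x_k)h^3(1+O(h^2))\,\langle\zeta f_h\rangle_k,$$
where $\langle\cdot\rangle_k$ is the mean over $\partial B(x_k,h/3)$. Replacing these means by the means over the cubes changes the sum by $O(h\|\nabla(\zeta f_h)\|_1)$. So the sum tends to $\int_\Omega V\zeta f$. With \eqref{wh}, we get
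$$\|\nabla(f_h-f)\|_2^2\ge2\int_\Omega\zeta\,\nabla(f_h-f)\cdot\nabla w_h-\int_\Omega\zeta^2|\nabla w_h|^2\to\int_\Omega V(2\zeta f-\zeta^2).$$
Letting $\zeta\to f$ in $L^2$, we conclude that
$$G_V(f)\le\liminf_{h\to0}G_0(f_h)\le G_V(g).$$
By \eqref{LM}, $f=g$. Thus $g\in\mathcal R$, and (ii) is proved.

\step{12}{Proof of (iii) and (iv).}
By (ii) and the projection inequality for closed convex sets, every admissible triple satisfies
$$K_1\big\||\phi|^2-\varrho_*\big\|_2^2\le J(\phi,A,u)-J_*$$
for all $\varepsilon,K_2\ge0$. Also by (ii), $\inf J=J_*$ when $\varepsilon=K_2=0$. Comparison with a fixed, nearly optimal triple shows that $\limsup\min J\le J_*$ as $(\varepsilon,K_2)\to(0,0)$. These facts give (iii).

A constant $c\in(0,1)$ belongs to $\mathcal S$, so the infimum in (iv) is zero. Suppose that an admissible state has $|\phi|\equiv c$. Put $v=\phi/c$ and $Q=A-\im(\bar v\nabla v)$. Then $\nabla_A\phi=-iQ\phi$ and $j=-c^2Q$. Testing \eqref{w1} with $\zeta\phi$, for real $\zeta\in C_c^\infty(\Omega)$, gives
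$$\dv Q=0,\qquad|Q|^2=\kappa^2(1-c^2)>0.$$
Since $v\in H^1$ and $|v|=1$, we have $\curl\im(\bar v\nabla v)=2\nabla\operatorname{Re}v\times\nabla\im v=0$. Thus $\curl Q=\curl A$, and \eqref{w2} gives $\Delta Q=c^2Q$ in $\Omega$. So $Q$ is smooth and
$$0=\tfrac12\Delta|Q|^2=|\nabla Q|^2+c^2|Q|^2>0.$$
This contradiction proves (iv).
\end{proof}

\section{Conclusion}

A positive cost on the control is enough for an optimal state to exist on arbitrary bounded connected Lipschitz domains. By (iv), this last penalty cannot be removed as well.

For a simply connected sample in which the applied field is curl-free, the problem without penalties relaxes exactly to a projection onto the convex set $\mathcal K$. Its unique solution does not depend on $B_0$ or $\Omega_1$, and it is the limit of the optimal densities as the penalties vanish. The description of the closure in (ii) is unchanged if the equation for $A$ is imposed only on the two sides of $\Gamma$ separately, because the inclusion $\mathcal R\subset\mathcal S$ uses only the equation for $\phi$.

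We have not treated the case $\varepsilon>0$, $K_2=0$. Nor have we identified the relaxed problem when the sample is multiply connected or when $\curl B_0\ne0$ in it.

\begin{thebibliography}{99}

\bibitem{ABDG} C. Amrouche, C. Bernardi, M. Dauge and V. Girault, Vector potentials in three-dimensional non-smooth domains, Math. Methods Appl. Sci. 21 (1998), 823--864.

\bibitem{BB} F. S. Botelho and E. P. Barros, Existence of solution for an optimal control problem associated to the Ginzburg-Landau system in superconductivity, arXiv:1902.04448 (2019).

\bibitem{CM} D. Cioranescu and F. Murat, A strange term coming from nowhere, in Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997, 45--93.

\bibitem{D} B. E. J. Dahlberg, On the Poisson integral for Lipschitz and $C^1$-domains, Studia Math. 66 (1979), 13--24.

\bibitem{GHR} M. D. Gunzburger, L. S. Hou and S. S. Ravindran, Analysis and approximation of optimal control problems for a simplified Ginzburg-Landau model of superconductivity, Numer. Math. 77 (1997), 243--268.

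\bibitem{GHS} M. D. Gunzburger, L. S. Hou and T. P. Svobodny, Finite element approximations of an optimal control problem associated with the scalar Ginzburg-Landau equation, Comput. Math. Appl. 21 (1991), 123--131.

\bibitem{JM} S. Jimbo and Y. Morita, Ginzburg-Landau equations and stable solutions in a rotational domain, SIAM J. Math. Anal. 27 (1996), 1360--1385.

\bibitem{K} T. Kato, Schr\"odinger operators with singular potentials, Israel J. Math. 13 (1972), 135--148.

\bibitem{LM} L. Lassoued and P. Mironescu, Ginzburg-Landau type energy with discontinuous constraint, J. Anal. Math. 77 (1999), 1--26.

\bibitem{L} P. D. Lax, A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations, Comm. Pure Appl. Math. 9 (1956), 747--766.

\bibitem{McL} W. McLean, Strongly Elliptic Systems and Boundary Integral Equations, Cambridge University Press, 2000.

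\bibitem{RS} J. Rubinstein and P. Sternberg, Homotopy classification of minimizers of the Ginzburg-Landau energy and the existence of permanent currents, Comm. Math. Phys. 179 (1996), 257--263.

\end{thebibliography}
\end{document}
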